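# Causal Mediation with Unmeasured Frailty in a Survival Setting: Identification for Recurrent Diffusion Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

A biomarker that mediates the effect of a treatment on survival is not randomized, and frail subjects may differ both in their biomarker and in their hazard. We show that natural direct and indirect effects can nevertheless be identified without instruments, proxies or a parametric frailty distribution.

Treatment is randomized given baseline covariates, and the mediator is observed continuously until failure. Given the unmeasured variables, the mediator is a time-homogeneous recurrent diffusion with unit noise and gradient drift (every drift is a gradient in one dimension). Subject to a moment bound, each subject may have an arbitrary drift of this kind in each arm, arbitrarily associated with frailty.

The natural effects are then identified in each of two models for the hazard. In the first, the hazard is an unknown function of time multiplied by an unknown function of treatment, current mediator and a scalar frailty, increasing in the frailty. In the second, it is the sum of an arbitrary continuous frailty process and an unknown function of time, treatment and current mediator.

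Counterexamples show that identification of the mediator's effect fails if recurrence or time-homogeneity is dropped, or if time-constant hazards are allowed to cross. On compact submodels of the first model, we obtain uniformly consistent estimators from discrete visits whose spacing tends to zero.

## 1 Introduction

Many treatments act on survival partly through a biomarker that evolves during follow-up. Zheng and van der Laan (2012) defined direct and indirect effects for this setting and derived their efficient influence functions. They considered two formulations. One draws the mediator from a specified distribution and requires the observed mediator to be sequentially randomized. The other is path-specific, and their conditions for it also require that an event at one time carry no information about later potential mediators. They regarded this as too strong for a survival study, and asked in their Appendix A4.2 whether weaker conditions exist, possibly under further assumptions on the model. They also left the continuous-time case open.

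A frailty shared by the mediator and the event process violates both requirements. Most later work continues to exclude it (Zheng and van der Laan, 2017; Lin et al., 2017; Didelez, 2019; Vansteelandt et al., 2019; Aalen et al., 2020). Three kinds of method admit unmeasured confounding.

- Joint models specify the mediator equation, the hazard and the distribution of a few random effects (Zheng and Liu, 2022; Niu, Zheng and Liu, 2026). The latter authors find their estimates sensitive to that distribution.
- Sensitivity analyses fix the frailty distribution in advance (Deng et al., 2026).
- Proximal methods require auxiliary variables satisfying exclusion and completeness conditions (Dukes, Shpitser and Tchetgen Tchetgen, 2023; Bai et al., 2026).

Nonparametric results for frailty are known in other settings. They use proportional hazards together with covariates or repeated spells (Elbers and Ridder, 1982; Heckman and Singer, 1984; Honoré, 1993; Abbring and van den Berg, 2003), or rank and injectivity conditions on a panel (Kasahara and Shimotsu, 2009; Hu and Shum, 2012).

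We answer the question of Zheng and van der Laan for mediators that follow a subject-specific, time-homogeneous, recurrent gradient diffusion, as mean-reverting biomarkers are often assumed to do. Under either of the two hazard models in the abstract, the path-specific effects are identified from follow-up of any positive length, although both of their requirements on the mediator fail. The heterogeneity in the mediator may be infinite-dimensional, and no completeness or genericity condition is used. To our knowledge, this is the first such result for a time-dependent mediator and a terminal event.

The argument is not that each subject's path reveals that subject's frailty. A drift cannot be learned from one path of bounded length, and a subject fails at most once. Instead, the population law of the paths determines the distribution of a random function that combines drift and hazard. Different pairs of drift and hazard can give the same function, because selective death can imitate a drift. For recurrent mediators, a Liouville argument excludes this under the hazard models above.

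Several ingredients are classical.

- Diffusions with state-dependent killing are an established model of mortality (Woodbury and Manton, 1977).
- The gradient of the combined function is, in the absence of killing, the reciprocal characteristic of Krener (1988) and Clark (1991); see also Conforti and Léonard (2017).
- The Liouville property belongs to criticality theory (Pinsky, 1995). Recurrence has a related role in the de Finetti theorem of Diaconis and Freedman (1980).
- Matching ranks of a scalar unobservable is as in Matzkin (2003).

Section 2 gives the results without censoring, Section 3 adds right censoring, and Section 4 discusses limitations. Proofs are in the appendices.

## 2 No Right Censoring

### 2.1 Data and parameters of interest

Let $W$ denote baseline covariates, including the baseline mediator. Let $A\in\{0,1\}$ be the treatment and $[0,\tau]$ the study period. Until Section 2.6 we condition on $W$ and translate the mediator so that $Z_0=0$. Every function and condition below may depend on $W$, and marginal effects follow by averaging over $W$.

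An unmeasured variable $U$, of any dimension, assigns to each subject and each arm $a$:

- a function $B_a(\cdot,U)\in C^2(\mathbb R^d)$ with $B_a(0,U)=0$;
- a continuous hazard $\lambda_a(\cdot,\cdot,U):[0,\tau]\times\mathbb R^d\to[0,\infty)$.

The structural equations are

$$
dZ_t(a')=\nabla B_{a'}(Z_t(a'),U)\,dt+dU_Z(t),\qquad
T(a,z)=\inf\Big\{t:\int_0^t\lambda_a(s,z_s,U)\,ds\ge U_N\Big\}.
\tag{1}
$$

Here $z$ is a continuous path, $U_Z$ is a standard Brownian motion and $U_N$ is standard exponential. The variables $A,U,U_Z,U_N$ are independent, and $0<P(A=1)<1$. Put $Z=Z(A)$ and $T=T(A,Z)$. We observe $A$, $T\wedge\tau$, $I(T>\tau)$ and the path of $Z$ up to $T\wedge\tau$.

Define

$$
S_a(t,z)=P\{T(a,z)>t\},\qquad \Psi_{a,a'}(t)=P\{T(a,Z(a'))>t\}.
\tag{2}
$$

The first is the controlled survival probability. The second is the continuous-time version of the path-specific parameter in equation (43) of Zheng and van der Laan (2012). While the subject is alive, the mediator responds to treatment $a'$ and the hazard responds to treatment $a$. The natural direct effect is $\Psi_{1,0}-\Psi_{0,0}$, and the natural indirect effect is $\Psi_{1,1}-\Psi_{1,0}$. They sum to the total effect.

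We impose two conditions on the mediator in each arm.

**M1.** For almost every $U$, the diffusion with drift $\nabla B_a(\cdot,U)$ is recurrent. That is, it does not explode, and it almost surely visits every nonempty open set at arbitrarily large times.

**M2.** For all $r,c>0$, $E\exp(cM_r)<\infty$, where $M_r=\sup_{|x|\le r}(|\nabla B_a(x,U)|+|\Delta B_a(x,U)|)$.

M1 is a property of the drift and does not require long follow-up or a stationary start. In one dimension it says that $e^{-2B_a}$ has infinite integral on both half-lines. An Ornstein–Uhlenbeck mediator with a bounded random reversion rate and a Gaussian random set point satisfies both conditions. No moment condition is placed on the hazard.

A quantity is *identified* under given conditions if it has the same value in any two models that satisfy those conditions and have the same observed law. All unknown functions and distributions may differ between the two models.

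### 2.2 What the observed data determine

Fix an arm and suppress $a$ and $U$. Define the random functions

$$
R_B=\tfrac12(|\nabla B|^2+\Delta B),\qquad V(t,x)=R_B(x)+\lambda(t,x),\qquad F(t,x)=V(t,x)-V(t,0).
\tag{3}
$$

Let $F^t$ be the restriction of $F$ to $[0,t]\times\mathbb R^d$. Function spaces carry the topology of locally uniform convergence, including two derivatives in the case of $B$. For $t\in(0,\tau]$ and $x\in\mathbb R^d$, define a finite measure by

$$
m_{t,x}(\Gamma)=E\Big[\exp\Big\{B(x)-\int_0^tV(s,0)\,ds\Big\}\,I(F^t\in\Gamma)\Big].
\tag{4}
$$

**Theorem 1.** *Under M1 and M2, the observed law in an arm determines the measures $m_{t,x}$, and is determined by them.*

In words: the data reveal a weighted distribution of the random function $F$. They also reveal a weighted mean of $e^{B}$ among subjects who share the same $F$. They contain nothing else about that arm. The remaining question is whether two subjects with different drifts can share the same $F$.

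### 2.3 Identification of controlled survival

The following consequence of recurrence settles that question for the models of interest.

**Lemma 1.** *Let $B$ and $\tilde B$ be $C^2$, vanish at $0$, and define recurrent diffusions. If $R_{\tilde B}-R_B$ is everywhere nonnegative or everywhere nonpositive, then $B=\tilde B$.*

Consider two alternative conditions. In each, $\Lambda$ is some unknown set of functions that contains $\lambda_a(\cdot,\cdot,U)$ almost surely.

**H1.** If two members of $\Lambda$ differ by a function of the form $\phi(x)+c(t)$, then $\phi$ is constant.

**H2.** The members of $\Lambda$ do not depend on $t$, and any two of them are pointwise ordered.

H2 says that of any two subjects, one is at least as frail at every mediator level. H1 holds for each of the following hazards:

- $c(t,U)+\beta(t,x)$, with arbitrary $c$ and $\beta$;
- $\alpha(t)g(x,U)$, with arbitrary $g$ and nonconstant $\alpha$;
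- $\xi(U)\lambda^*(t,x)$, with $\lambda^*$ not of the form $\phi(x)+c(t)$.

For the second, subtract the relation $\alpha(t)\{g(x)-\tilde g(x)\}=\phi(x)+c(t)$ at two times where $\alpha$ differs. This shows that $g-\tilde g$ is constant, and hence that $\phi$ is. The other two are immediate.

Write $\lambda^\circ(t,x)=\lambda(t,x)-\lambda(t,0)$ for a subject's own mediator effect on the hazard. Define

$$
\mu_{a,\tau}(\Gamma)=E\Big[\exp\Big\{-\int_0^\tau\lambda_a(s,0,U)\,ds\Big\}\,I\{(B_a,\lambda_a^\circ)\in\Gamma\}\Big].
\tag{5}
$$

**Theorem 2.** *Suppose that M1 and M2 hold in arm $a$, together with at least one of H1 and H2. It need not be known which. Then $\mu_{a,\tau}$ is identified. Consequently, so is*

$$
S_a(\tau,z)=\int\exp\Big\{-\int_0^\tau\lambda^\circ(s,z_s)\,ds\Big\}\,d\mu_{a,\tau}(B,\lambda^\circ)
\tag{6}
$$

*for every continuous path $z$. If H2 is assumed, the entire joint law of $(B_a,\lambda_a)$ is identified.*

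A stochastic intervention that draws the mediator from a law $G$, independently of the subject, gives survival probability $\int S_a(\tau,z)\,G(dz)$. Theorem 2 identifies this for every specified or identified $G$. Sequential randomization of the mediator is not needed.

### 2.4 Identification of the natural effects

The natural effects combine a subject's drift in one arm with the same subject's hazard in the other. Each of the following models supplies the necessary link between arms.

**N1 (ordered frailty).** For a real-valued frailty $\xi=\xi(U)$,

$$
\lambda_a(t,x,U)=\alpha_a(t)\,g_a(x,\xi).
$$

Each $\alpha_a$ is positive and continuous. Each $g_a$ is nondecreasing in $\xi$, and distinct values of $\xi$ give distinct functions $g_a(\cdot,\xi)$. We require $\alpha_0=\alpha_1$, unless in both arms $g_a(\cdot,\xi)$ is nonconstant with positive probability.

**N2 (additive frailty).** For a continuous process $c(\cdot,U)$ and nonrandom continuous functions $\beta_a$,

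$$
\lambda_a(t,x,U)=c(t,U)+\beta_a(t,x).
$$

**Theorem 3.** *Under M1, M2 and N1, the probabilities $\Psi_{a,a'}(t)$ are identified for all $a,a'\in\{0,1\}$ and $t\le\tau$. The same holds under M1, M2 and N2, and in that case*

$$
\Psi_{a,a'}(t)=E\Big[I(T>t)\,\frac{S_a(t,Z)}{S_{a'}(t,Z)}\;\Big|\;A=a'\Big].
\tag{7}
$$

N1 includes Cox models with a multiplicative frailty of any distribution. It also permits arbitrary interactions among treatment, mediator and frailty, provided that subjects keep their order of frailty. N2 includes Aalen's additive model with a time-varying frailty.

Neither model restricts the association between the frailty and the two drifts. For example, treatment may move the mediator most in the frailest subjects, and may move it in opposite directions in different subjects.

### 2.5 Why the conditions are needed

Call a population *homogeneous* if its drift and hazard do not depend on $U$.

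**Proposition 1.** *Let $d=1$. In each of the following cases, a population with two latent types and a homogeneous population have the same observed law in an arm, but different functions $S_a(\tau,\cdot)$.*

*(a) Crossing hazards. The two types have any prescribed bounded continuous hazards $\lambda_1(x),\lambda_2(x)\ge0$ whose difference takes both signs. Both populations satisfy M1 and M2, and the homogeneous one satisfies H2.*

*(b) Transience. Both populations satisfy M2, H1 and H2, but not M1.*

*(c) Time-varying drift. Both populations satisfy H1, and their drifts depend on time but are recurrent when frozen at any time.*

*In (b) and (c), the mediator affects nobody's hazard in the two-type population.*

By (a), H2 cannot be relaxed to admit even one bounded crossing pair. Example (b) concerns subject-specific linear trends, which therefore behave very differently from subject-specific set points.

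### 2.6 Estimators

We now allow discrete visits. Suppose that $W=Z_0$ and that treatment is randomized with a known probability. Fix $K>1$.

Let $\mathcal B$ consist of the $C^2$ functions $B$ with $B(0)=0$ and $|\nabla B(0)|\le K$, whose gradient and Hessian are $K$-Lipschitz, and which satisfy $x\cdot\nabla B(x)\le K-|x|^2/K$. Let $\Theta$ consist of the N1 models $\theta=(\alpha,g_0,g_1,\Pi)$ in which:

- the common baseline $\alpha:[0,\tau]\to[1/K,K]$ is $K$-Lipschitz;
- each $g_a:\mathbb R^d\times[0,1]\to[0,K]$ is $K$-Lipschitz, with $g_a(x,\xi')-g_a(x,\xi)\ge(\xi'-\xi)/K$ for $\xi'\ge\xi$;
- $\Pi$ is any joint law of $(Z_0,\xi,B_0,B_1)$ on $\{|x|\le K\}\times[0,1]\times\mathcal B^2$.

For $n$ independent subjects, vital status and the mediator of survivors are recorded at multiples of $2^{-r}\tau$. Enumerate as $f_1,f_2,\dots$ the functions

$$
I(A=a,\,T>t)\,\varphi(Z_0,Z_{t_1},\dots,Z_{t_k}),\qquad t_1,\dots,t_k\le t,
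$$

where all times are dyadic multiples of $\tau$, and $\varphi$ is the sine or cosine of a rational linear form. Let $J_r$ index those that can be computed from the visits. With $P_n$ the empirical distribution, put

$$
D_n(\theta)=\sum_{j\in J_r}2^{-j}|P_nf_j-P_\theta f_j|.
$$

Let $\hat\theta_n$ be a measurable minimizer over $\Theta$, a minimum distance estimator in the sense of Wolfowitz (1957). Let $\psi(\theta)$ be either marginal natural effect at a fixed $t\le\tau$. For $\eta\in(0,1)$, set

$$
\mathcal I_n=\{\psi(\theta):\theta\in\Theta,\ D_n(\theta)\le1/(\eta\sqrt n)\}.
$$

**Theorem 4.** *For every $n$, $r$ and $\theta\in\Theta$, the set $\mathcal I_n$ contains $\psi(\theta)$ with probability at least $1-\eta$. If $r=r_n\to\infty$ at any speed, then the diameter of $\mathcal I_n$ is bounded by a deterministic sequence tending to zero, and*

$$
\sup_{\theta\in\Theta}E_\theta|\psi(\hat\theta_n)-\psi(\theta)|\to0.
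$$

## 3 Right Censoring

Return to continuous observation, and let $C$ be a censoring time. Suppose that, given all variables in (1), its hazard is a bounded function $\kappa(t,A,Z_{[0,t]})$ of the observed past.

**Corollary 1.** *The identification statements in Theorems 1–3 remain true under such censoring.*

*Proof.* The observed censoring process has intensity $\kappa$ among subjects at risk, so $\kappa$ is identified there. The density of the path on $\{T\wedge C>t\}$ is the uncensored density (8) below multiplied by $\exp(-\int_0^t\kappa\,ds)$. Both factors are positive. Division therefore recovers (8) almost everywhere, and (8) is the only input to the proofs. ∎

## 4 Summary and Discussion

For a time-homogeneous recurrent diffusion mediator, a shared frailty need not prevent identification of natural effects on survival. The data determine the distribution of one combination of drift and hazard. Recurrence separates the two when the frailty is ordered or additive, and the same hazard structure links the treatment arms.

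These assumptions are substantive, and they are not nested in sequential ignorability. We allow the mediator to be confounded, but we require Markov dynamics given $U$ and a hazard that depends on the current mediator value. We do not cover cumulative effects of the mediator. Nor do we cover unmeasured time-varying causes of its drift, and Proposition 1(c) shows that some restriction on these is necessary. The link between arms in N1 and N2 is a cross-world assumption.

Theorem 4 gives no rate of convergence. The proof inverts Laplace transforms, so slow rates should be expected in the full model, and we have not addressed computation. Rates under further smoothness, and efficient estimation in semiparametric submodels, remain open.

## Appendix A1

We repeatedly use the following standard fact.

**(L)** Two measures on $\mathbb R^k$ whose Laplace transforms are finite and equal on a nonempty open set are equal.

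To see this, tilt both measures at an interior point and apply uniqueness of moment generating functions.

### Proof of Theorem 1

Given $U$, the drift is locally Lipschitz and the diffusion does not explode. By Girsanov's theorem and Itô's formula, its law on $[0,t]$ has density

$$
\exp\Big\{B(z_t)-\int_0^tR_B(z_s)\,ds\Big\}
$$

with respect to Wiener measure. Multiply by the conditional survival probability and average over $U$. This shows that $P(Z_{[0,t]}\in\cdot\,,\,T>t\mid A=a)$ has density

$$
p_t(z)=E\exp\Big\{B(z_t)-\int_0^tV(s,z_s)\,ds\Big\}.
\tag{8}
$$

Since $V\ge\frac12\Delta B$, the integrand is at most $\exp\{(r+\tau)M_r\}$ for paths in the ball of radius $r$. By M2 and dominated convergence, $p_t$ is continuous in the supremum norm. Wiener measure has full support among continuous paths starting at $0$. The observed law therefore determines $p_t(z)$ at every such path.

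Fix $x$, a partition $0=s_0<\dots<s_k=t$, and points $x_1,\dots,x_l$. Fix weights $w_{ij}>0$ with $\sum_jw_{ij}<1$ for each $i$. Construct a path $z^n$ as follows.

1. Divide each $[s_{i-1},s_i]$ into $n$ equal blocks.
2. Within each block, spend a fraction $w_{ij}$ of the time at $x_j$, for each $j$, and the remaining time at $0$.
3. Alter the path on a set of length at most $1/n$ so that it is continuous, starts at $0$, ends at $x$, and stays in a ball that does not depend on $n$.

For each $U$, uniform continuity of $V$ on compact sets gives

$$
\int_0^tV(s,z^n_s)\,ds\to\int_0^tV(s,0)\,ds+\sum_{i,j}w_{ij}X_{ij},\qquad X_{ij}=\int_{s_{i-1}}^{s_i}F(s,x_j)\,ds.
$$

By the same dominating bound,

$$
\lim_np_t(z^n)=\int\exp\Big(-\sum_{i,j}w_{ij}X_{ij}\Big)\,dm_{t,x}<\infty.
$$

The admissible weights form an open set. By (L), the law of $(X_{ij})$ under $m_{t,x}$ is determined.

Now take rational $s_i/t$ and rational $x_j$. The resulting functionals form a countable family of continuous maps that separates the points of the Polish space $C([0,t]\times\mathbb R^d)$. They therefore generate its Borel σ-field. Any finitely many of them are linear combinations of those for a common partition. Hence $m_{t,x}$ is determined.

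Conversely, (4) and (8) give

$$
p_t(z)=\int\exp\Big\{-\int_0^tF(s,z_s)\,ds\Big\}\,dm_{t,z_t}(F).
$$

These densities give the probabilities of the events $\{Z_{[0,t]}\in\Gamma,\,T>t\}$. Together with the whole space, these events form a π-system generating the observed σ-field in the arm. ∎

## Appendix A2

### Proof of Lemma 1

By symmetry, assume $R_{\tilde B}\le R_B$. Put $h=e^{\tilde B-B}$. Since $R_B=\frac12e^{-B}\Delta e^{B}$, the product rule gives

$$
\tfrac12\Delta h+\nabla B\cdot\nabla h=(R_{\tilde B}-R_B)\,h\le0.
$$

Along the diffusion with drift $\nabla B$, the process $h(Z_t)$ is thus a nonnegative local supermartingale, and it converges almost surely. The diffusion visits every open set at arbitrarily large times, so the continuous function $h$ must be constant. Finally, $h(0)=1$. ∎

### Proof of Theorem 2

**Step 1: the drift is a function of $F^\tau$ or of $V$.** Take two subjects $(B,\lambda)$ and $(\tilde B,\tilde\lambda)$ from the same model, with recurrent drifts and hazards in $\Lambda$.

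Under H1, suppose that they have the same $F^\tau$. Then

$$
\lambda(t,x)-\tilde\lambda(t,x)=R_{\tilde B}(x)-R_B(x)+c(t)
$$

for some function $c$. By H1, $R_{\tilde B}-R_B$ is constant. Lemma 1 gives $B=\tilde B$.

Under H2, suppose that they have the same $V$. Then $R_{\tilde B}-R_B=\lambda-\tilde\lambda$ has one sign. Lemma 1 again gives $B=\tilde B$.

Thus, almost surely, $B=\Phi(F^\tau)$ under H1 and $B=\Phi(V)$ under H2. The map $\Phi$ can be taken Borel. Indeed, by inner regularity we may restrict $(B,\lambda)$ to a σ-compact set of probability one on which the stated properties hold. The graph of $\Phi$ is a continuous image of this set, so it is σ-compact, and a map with σ-compact graph is Borel.

Now take two models with the same observed law. By Theorem 1 they have the same measures $m_{t,x}$. There are three cases.

**Step 2: both models satisfy H1.** In each model, (4) gives

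$$
\frac{dm_{\tau,x}}{dm_{\tau,0}}(F)=\exp\{\Phi(F)(x)\}.
\tag{9}
$$

Apply this for rational $x$ and use continuity in $x$. The two maps $\Phi$ then agree $m_{\tau,0}$-almost everywhere. By (3),

$$
\lambda^\circ(s,x)=F(s,x)-R_B(x)+R_B(0),\qquad
e^{-\int_0^\tau\lambda(s,0)\,ds}=e^{\tau R_B(0)}\,e^{-\int_0^\tau V(s,0)\,ds}.
\tag{10}
$$

Hence $\mu_{a,\tau}$ is the image of the measure $e^{\tau R_{\Phi(F)}(0)}\,m_{\tau,0}(dF)$ under the map $F\mapsto(B,\lambda^\circ)$ given by $\Phi$ and (10). It is the same in both models.

**Step 3: both models satisfy H2.** Now $V$ and $F$ do not depend on time. Write $V=F+v$ with $v=V(0)$. For every Borel set $\Gamma$,

$$
m_{t,x}(\Gamma)=E\big[e^{-tv}e^{B(x)}I(F\in\Gamma)\big],\qquad0<t\le\tau.
\tag{11}
$$

Apply (L) in the variable $t$. For each $x$, the measure $E[e^{B(x)}I\{(F,v)\in\cdot\}]$ is then the same in both models.

Taking $x=0$ determines the law of $V$. The density of the measure for general $x$ with respect to this law is $\exp\{\Phi(V)(x)\}$, which determines $\Phi$ almost everywhere. Since $\lambda=V-R_B$, the law of $(B,\lambda)$ is determined. This gives $\mu_{a,\tau}$ and proves the last assertion of the theorem.

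**Step 4: the first model satisfies H1 and the second H2.** In either model, $m_{\tau,0}$ has the same null sets as the law of $F^\tau$. In the second model $F$ does not depend on time, so the same is true almost surely in the first. We may therefore regard every $F^t$ as the same function $F$ of $x$.

Let $\Phi$ be the map of the first model. Then

$$
m_{t,x}(dF)=e^{\Phi(F)(x)}\,m_{t,0}(dF)\qquad\text{for every }t\in(0,\tau].
$$

Evaluate both sides in the second model using (11):

$$
E\big[e^{-tv}e^{B(x)}I(F\in\Gamma)\big]=E\big[e^{-tv}e^{\Phi(F)(x)}I(F\in\Gamma)\big].
$$

Both sides are finite, so (L) yields $E[e^{B(x)}\mid F,v]=e^{\Phi(F)(x)}$. By Step 1, $B$ is a function of $(F,v)$ in the second model. Taking rational $x$, we conclude that $B=\Phi(F)$ almost surely in that model too. The calculation following (10) now applies to both models.

In all three cases $\mu_{a,\tau}$ agrees. Formula (6) follows from (1) and (5). ∎

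### Proof of Theorem 3

Theorem 2 can be applied with $\tau$ replaced by any $t\in(0,\tau]$, provided that the hazards restricted to $[0,t]$ satisfy H1 or H2.

**The model N2.** H1 holds on every $[0,t]$, so $S_a(t,z)$ is identified in both arms. Moreover,

$$
\frac{S_a(t,z)}{S_{a'}(t,z)}=\exp\Big\{-\int_0^t(\beta_a-\beta_{a'})(s,z_s)\,ds\Big\}.
$$

For every $U$, this is also the ratio of the conditional survival probabilities along $z$ under $a$ and $a'$. Conditioning on $(U,Z(a'))$ proves (7).

**The model N1.** Normalize $\alpha_a(0)=1$. If $\alpha_a$ is nonconstant on $[0,t]$, then H1 holds there. Otherwise H2 holds there. Hence $\mu_{a,t}$ is identified for every $a$ and $t$.

Write $g_a^\circ(x,\xi)=g_a(x,\xi)-g_a(0,\xi)$, so that $\lambda_a^\circ=\alpha_ag_a^\circ$. The measure $\mu_{a,\tau}$ has the same null sets as the law of $(B_a,\lambda_a^\circ)$. It therefore determines whether $g_a^\circ=0$ almost surely.

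If this holds in both arms, the mediator affects no hazard. Then $\Psi_{a,a'}(t)=P(T>t\mid A=a)$, and we are done.

Otherwise, consider an arm in which $g_a^\circ\ne0$ with positive probability. There $\alpha_a(s)=\lambda_a^\circ(s,x)/\lambda_a^\circ(0,x)$ whenever the denominator is nonzero, so $\alpha_a$ is identified. If there is only one such arm, N1 gives $\alpha_0=\alpha_1$. Thus both baselines are identified.

Since $g_a^\circ=\lambda_a^\circ(0,\cdot)$, the measure $\mu_{a,t}$ determines

$$
E\Big[\exp\Big\{-g_a(0,\xi)\int_0^t\alpha_a(s)\,ds\Big\}\,I\{(B_a,g_a^\circ)\in\Gamma\}\Big].
$$

As $t$ varies, the known number $\int_0^t\alpha_a$ ranges over an interval. By (L), the joint law of $(B_a,g_a(\cdot,\xi))$ is identified in each arm.

It remains to link the arms. Put

$$
Y_a=\int\arctan\{g_a(x,\xi)\}\,e^{-|x|^2}\,dx.
$$

By N1 and continuity in $x$, both $Y_0$ and $Y_1$ are strictly increasing functions of $\xi$. Therefore

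$$
P(Y_0\le y_0,\,Y_1\le y_1)=\min\{P(Y_0\le y_0),\,P(Y_1\le y_1)\},
$$

and their joint law is identified.

Each $g_a(\cdot,\xi)$ is a measurable function of $Y_a$, and this function is determined almost everywhere by the law of $g_a(\cdot,\xi)$. Likewise, $Y_a$ is a measurable function of $Y_{a'}$, determined almost everywhere by their joint law. It follows that $g_a(\cdot,\xi)$ is an identified function of $g_{a'}(\cdot,\xi)$. Hence the joint law of $(B_{a'},\lambda_a)$ is identified.

Let $Q_B$ denote the law of the diffusion with drift $\nabla B$. By (1),

$$
\Psi_{a,a'}(t)=E\int\exp\Big\{-\int_0^t\lambda_a(s,z_s,U)\,ds\Big\}\,Q_{B_{a'}}(dz),
$$

which depends only on that joint law. ∎

## Appendix A3

### Proof of Proposition 1

The construction uses the familiar fact that a mixture of Doob transforms of one Markov process is again such a transform (compare Rogers and Pitman, 1981).

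Let $H_1(t,x)$ and $H_2(t,x)$ be positive, with $H_i(0,0)=1$. Give type $i$ the drift $\partial_x\log H_i$ and the hazard $\lambda_i$. Suppose that

$$
V=\frac{\partial_tH_i+\frac12\partial_x^2H_i}{H_i}+\lambda_i
\tag{12}
$$

is the same for both types. As in (8), the density of type $i$ is $H_i(t,z_t)\exp\{-\int_0^tV(s,z_s)\,ds\}$.

Put $H=pH_1+(1-p)H_2$ for $p\in(0,1)$. The mixture with weights $p$ and $1-p$ has the same observed law as the homogeneous population with

$$
\text{drift }\ \partial_x\log H,\qquad
\text{hazard }\ \bar\lambda=\frac{pH_1\lambda_1+(1-p)H_2\lambda_2}{H},
\tag{13}
$$

because this pair also satisfies (12). Its drift is a pointwise convex combination of the two original drifts. None of the drifts below explodes.

**(a)** Let $\delta=\lambda_1-\lambda_2$. Choose a smooth $w>0$ that equals $e^{-x^2}$ outside a compact set and satisfies $\int\delta w=0$. This is possible because $\delta$ takes both signs: add to $e^{-x^2}$ a nonnegative bump where $\delta$ has the required sign. Define

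$$
k(x)=\frac1{w(x)}\int_{-\infty}^x\delta w,\qquad
B_1'=\frac{w'}{2w}-k,\qquad B_2'=\frac{w'}{2w}+k.
$$

Then $R_{B_2}-R_{B_1}=(wk)'/w=\delta$, so (12) holds with $H_i=e^{B_i}$.

Since $\int\delta w=0$, the Gaussian tail bound shows that $k$ is bounded. Both drifts, and the drift in (13), equal $-x+O(1)$. They are therefore recurrent, and M2 is trivial for finitely many types.

Choose $x$ with $\delta(x)\ne0$, and take paths that move to $x$ increasingly quickly and stay there. The controlled survival probabilities in the two populations tend to

$$
pe^{-\tau\lambda_1(x)}+(1-p)e^{-\tau\lambda_2(x)}\qquad\text{and}\qquad e^{-\tau\bar\lambda(x)}.
$$

The logarithm of the second is a rational function of $p$, and the logarithm of the first is not. They differ for some $p\in(0,1)$.

**(b)** Take $H_1=e^x$, $\lambda_1=1$, $H_2=1$, $\lambda_2=3/2$ and $p=1/2$. Both types have $V=3/2$. Their drifts are $1$ and $0$, and their hazards do not involve the mediator, so $S_a(\tau,z)$ does not depend on $z$. In contrast,

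$$
\bar\lambda(x)=1+\frac1{2(1+e^x)}
$$

is nonconstant. The homogeneous population therefore has a controlled survival probability that depends on $z$.

**(c)** Take distinct positive constants $\lambda_+$ and $\lambda_-$, and let

$$
H_\pm(t,x)=\exp\Big\{-\frac{x^2}2\pm e^tx-\frac{e^{2t}-1}4-\lambda_\pm t\Big\}.
$$

Direct differentiation gives $V=(x^2-1)/2$ for both types. Their drifts are $-x\pm e^t$, so these and the drift in (13) are recurrent when frozen at any time. The two hazards are constant, while $\bar\lambda(t,x)$ is strictly monotone in $x$. The conclusion follows as in (b). ∎

## Appendix A4

### Proof of Theorem 4

Give $\alpha$ and $g_a$ the topology of locally uniform convergence, and give $\Pi$ the weak topology. By the Arzelà–Ascoli theorem, $\mathcal B$ and the classes containing $\alpha$ and $g_a$ are compact. Hence $\Theta$ is compact.

Every $B\in\mathcal B$ defines a recurrent diffusion, because its generator applied to $|x|^2$ is at most $-1$ outside a ball. Conditionally on $Z_0$, each $\theta\in\Theta$ thus satisfies M1, M2 and N1.

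By Gronwall's inequality, the solution of (1) is continuous in $(Z_0,B)$ for each Brownian path. Bounded convergence shows that the conditional expectations defining $P_\theta f_j$ and $\psi(\theta)$ are jointly continuous in $(Z_0,\xi,B_0,B_1,\alpha,g_0,g_1)$. Their domain is compact, so $P_\theta f_j$ and $\psi(\theta)$ are continuous in $\theta$.

Define

$$
D(\theta,\theta')=\sum_j2^{-j}|P_\theta f_j-P_{\theta'}f_j|,\qquad
\omega(\epsilon)=\sup\{|\psi(\theta)-\psi(\theta')|:D(\theta,\theta')\le\epsilon\}.
$$

The $f_j$ determine the finite-dimensional laws among survivors at dyadic times. By continuity, they determine the law of the continuously observed data. If $D(\theta,\theta')=0$, Theorem 3 applies conditionally on almost every $Z_0$ and gives $\psi(\theta)=\psi(\theta')$. Since $D$ and $\psi$ are continuous and $\Theta$ is compact, $\omega(\epsilon)\to0$ as $\epsilon\to0$.

Let $\theta$ be the true value. Since $|f_j|\le1$, we have $E_\theta D_n(\theta)\le n^{-1/2}$. Markov's inequality gives the coverage statement.

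Put $\epsilon_r=2\sum_{j\notin J_r}2^{-j}$, which tends to zero as $r\to\infty$. For any $\theta',\theta''\in\Theta$,

$$
D(\theta',\theta'')\le D_n(\theta')+D_n(\theta'')+\epsilon_r.
$$

Consequently,

$$
\operatorname{diam}\mathcal I_n\le\omega\Big(\frac2{\eta\sqrt n}+\epsilon_r\Big),\qquad
|\psi(\hat\theta_n)-\psi(\theta)|\le\omega\big(2D_n(\theta)+\epsilon_r\big).
$$

The function $\omega$ is bounded, and $D_n(\theta)\to0$ in probability uniformly in $\theta$. Both remaining claims follow. ∎

## References

Aalen, O. O., Stensrud, M. J., Didelez, V., Daniel, R., Røysland, K. and Strohmaier, S. (2020). Time-dependent mediators in survival analysis: modeling direct and indirect effects with the additive hazards model. *Biometrical Journal* 62.

Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* 71.

Bai, Y., Wu, S., Sun, B. and Cui, Y. (2026). Proximal path-specific inference. arXiv:2605.09462.

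Clark, J. M. C. (1991). A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*. Gordon and Breach.

Conforti, G. and Léonard, C. (2017). Reciprocal classes of random walks on graphs. *Stochastic Processes and their Applications* 127. arXiv:1505.01323.

Deng, Y., Wei, H., Zeng, D., Song, R. and Zhou, X.-H. (2026). Estimating treatment effects through intermediate-event pathways with multi-state data. arXiv:2608.22608.

Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. *Annals of Probability* 8.

Didelez, V. (2019). Defining causal mediation with a longitudinal mediator and a survival outcome. *Lifetime Data Analysis* 25.

Dukes, O., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). Proximal mediation analysis. *Biometrika* 110.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Review of Economic Studies* 49.

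Heckman, J. and Singer, B. (1984). The identifiability of the proportional hazard model. *Review of Economic Studies* 51.

Honoré, B. E. (1993). Identification results for duration models with multiple spells. *Review of Economic Studies* 60.

Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.

Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77.

Krener, A. J. (1988). Reciprocal diffusions and stochastic differential equations of second order. *Stochastics* 24.

Lin, S.-H., Young, J. G., Logan, R. and VanderWeele, T. J. (2017). Mediation analysis for a survival outcome with time-varying exposures, mediators, and confounders. *Statistics in Medicine* 36.

Matzkin, R. L. (2003). Nonparametric estimation of nonadditive random functions. *Econometrica* 71.

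Niu, F., Zheng, C. and Liu, L. (2026). Joint model for mediation analysis with causally related longitudinal and recurrent event mediators for survival outcome. arXiv:2607.23894.

Pinsky, R. G. (1995). *Positive Harmonic Functions and Diffusion*. Cambridge University Press.

Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. *Annals of Probability* 9.

Vansteelandt, S., Linder, M., Vandenberghe, S., Steen, J. and Madsen, J. (2019). Mediation analysis of time-to-event endpoints accounting for repeatedly measured mediators subject to time-varying confounding. *Statistics in Medicine* 38.

Wolfowitz, J. (1957). The minimum distance method. *Annals of Mathematical Statistics* 28.

Woodbury, M. A. and Manton, K. G. (1977). A random-walk model of human mortality and aging. *Theoretical Population Biology* 11.

Zheng, C. and Liu, L. (2022). Quantifying direct and indirect effect for longitudinal mediator and survival outcome using joint modeling approach. *Biometrics* 78.

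Zheng, W. and van der Laan, M. J. (2012). Causal mediation in a survival setting with time-dependent mediators. U.C. Berkeley Division of Biostatistics Working Paper 295.

Zheng, W. and van der Laan, M. J. (2017). Longitudinal mediation analysis with time-varying mediators and exposures, with application to survival outcomes. *Journal of Causal Inference* 5.
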